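# A SHORT CONVERGENCE PROOF FOR NONSMOOTH SCHUR–NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Gräser's global convergence theorem for nonsmooth Schur–Newton methods. It concerns uniquely solvable saddle point problems in finite dimensions whose primal energy is the sum of a strongly convex function with Lipschitz gradient and a separable, convex, piecewise $C^2$ function. A single inequality covers efficient step sizes, sufficiently small relative errors in the linear subproblems, monotone corrections, and a rule for skipping line searches. Like the original proof, ours uses uniform spectral bounds for the generalized Hessians of the smooth part, and an example shows that these cannot be omitted. The same inequality gives R-linear convergence if the linearized Schur complement is nonsingular at the solution.

## 1. Introduction

This note studies Newton-type iterations for the inclusion

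$$
u^*\in\mathbb R^n,\ w^*\in\mathbb R^m:\qquad
\begin{pmatrix}F&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u^*\\ w^*\end{pmatrix}\ni\begin{pmatrix}f\\ g\end{pmatrix}. \tag{1}
$$

Here $C$ is symmetric positive semidefinite and $F=\partial(J_0+\varphi)$, where $J_0$ is strongly convex with Lipschitz gradient and $\varphi$ is separable, convex, and piecewise $C^2$. The model case is a time step for the discretized Cahn–Hilliard equation, in which $\varphi$ comes from an obstacle or logarithmic potential.

For quadratic $J_0$ and box constraints, Gräser and Kornhuber [5, 6] eliminated $u$ and treated the remaining equation by a damped Newton method, viewed as a descent method for a dual functional $h$. Gräser [2, 3] extended this to the class above. Versions for multiphase systems appear in [4, 7].

The main result of [3], Corollary 6.1 there, is global convergence for uniquely solvable problems. It allows small relative errors in the Newton directions and additional corrections that do not increase $h$. It also allows the line search to be skipped whenever the direction is short compared with a stored length $\alpha_{\nu-1}$. Besides conjugate duality and spectral estimates, the proof uses four results quoted from the thesis [2]: a convergence theorem for monotone descent, a second one for skipped line searches, a perturbation result, and a combination of the last two. Our comparisons refer to the argument as laid out in [3]; we have not examined the proofs in [2].

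The difficulty is that skipping a line search may increase $h$. We observe that, for a suitable constant $K$, the quantity

$$
h(w^\nu)+K\alpha_{\nu-1}^2
$$

decreases in *every* step, by a fixed multiple of the square of the larger of the two numbers compared in the skipping test. One telescoping sum then handles all variants of the method. No subsequences are extracted, no a priori bound on the iterates is needed, and it does not matter how often the line search is skipped. The supporting facts are proved directly in a few lines each, using only elementary convexity and compactness.

We need the generalized Hessians of $J_0$ to be uniformly bounded and uniformly positive definite. The proof in [3] uses these bounds without listing them among its hypotheses, and Example 6.1 shows that the theorem is false without them. If moreover the linearized Schur complement is nonsingular at the solution, our inequality gives R-linear convergence, also with skipped line searches.

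Several ideas come from earlier work. The dual functional and the use of finitely many inactive sets are from [6, 3], and the theory of gradient-related descent is classical [10]. Accepting unit steps below a shrinking bound goes back at least to Grippo, Lampariello, and Lucidi [8]. Themelis and Patrinos [11] prove square summability of residuals and R-linear convergence for a similar rule in fixed point iterations, where the safeguarded steps reduce the distance to the solution set rather than a functional. Potentials that add a squared radius to the objective are known from trust-region and related methods [1, 9]. Our contribution is to fit such a potential to the rule of [3], which shortens the whole proof.

Section 2 lists the hypotheses and Section 3 treats the dual functional. The central inequality is proved in Section 4. Section 5 bounds the Newton matrices, and Section 6 draws the conclusions.

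## 2. Problem Formulation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm. On $\mathbb R^m$ we also use the mutually dual norms $\|p\|=\langle Mp,p\rangle^{1/2}$ and $\|y\|_*=\langle M^{-1}y,y\rangle^{1/2}$, for a fixed symmetric positive definite (s.p.d.) matrix $M$. The standing hypotheses are as follows.

**(A1)** $J_0:\mathbb R^n\to\mathbb R$ has a Lipschitz continuous gradient, and $J_0-\frac\mu2|\cdot|^2$ is convex for some $\mu>0$.

**(A2)** $\varphi(x)=\sum_i\varphi_i(x_i)$, where each $\varphi_i:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, with a nondegenerate interval as its domain. Inside this interval $\varphi_i$ is $C^2$ except at finitely many points, and the one-sided limits of $\varphi_i''$ exist in $[0,\infty]$.

**(A3)** $B\in\mathbb R^{m,n}$, and $C\in\mathbb R^{m,m}$ is symmetric positive semidefinite.

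**(A4)** Exactly one pair $(u^*,w^*)$ solves (1).

**(A5)** For each $x\in\mathbb R^n$ a symmetric matrix $\partial^2J_0(x)$ is given, with spectrum in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$.

In [3], $\partial^2J_0(x)$ is the Hessian wherever that exists, and an s.p.d. matrix elsewhere. By (A1), the bounds in (A5) are automatic for Hessians and for all elements of Clarke's generalized Jacobian of $\nabla J_0$. The proof of [3, Theorem 6.1] uses such bounds at every point.

The Lagrange functional of (1) is

$$
\mathcal L(x,w)=J_0(x)+\varphi(x)-\langle f,x\rangle+\langle Bx-g,w\rangle-\tfrac12\langle Cw,w\rangle .
$$

It is proper, lower semicontinuous, and strongly convex in $x$. Hence $\mathcal L(\cdot,w)$ has a unique minimizer $u(w)$, characterized by $f-B^Tw\in F(u(w))$, and

$$
\mathcal L(x,w)\ge\mathcal L(u(w),w)+\tfrac\mu2|x-u(w)|^2\qquad\forall x\in\mathbb R^n. \tag{2}
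$$

## 3. Dual Problem

Define the dual functional and the nonlinear Schur complement by

$$
h(w)=-\mathcal L(u(w),w)=\max_x\bigl(-\mathcal L(x,w)\bigr),\qquad H(w)=g+Cw-Bu(w).
$$

The two rows of (1) say that $u^*=u(w^*)$ and $H(w^*)=0$. By (A4), $w^*$ is therefore the only zero of $H$. Put $h^*=h(w^*)$.

The next statement is an instance of the classical duality between strong convexity and smoothness. Completing a square proves it.

**Proposition 3.1.** *There is $L>0$ such that*

$$
0\le h(w+p)-h(w)-\langle H(w),p\rangle\le\tfrac L2\|p\|^2\qquad\forall w,p\in\mathbb R^m. \tag{3}
$$

*In particular, $h$ is convex and differentiable, $\nabla h=H$, and $w^*$ is the only minimizer of $h$.*

*Proof.* Since $\mathcal L$ is quadratic in its second argument,

$$
\mathcal L(x,w+p)=\mathcal L(x,w)+\langle Bx-Cw-g,p\rangle-\tfrac12\langle Cp,p\rangle. \tag{4}
$$

With $u=u(w)$, this can be rewritten as

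$$
-\mathcal L(x,w+p)-h(w)-\langle H(w),p\rangle
=\tfrac12\langle Cp,p\rangle-\langle B^Tp,x-u\rangle-\bigl[\mathcal L(x,w)-\mathcal L(u,w)\bigr].
$$

The right side is nonnegative at $x=u$. By (2), it never exceeds $\frac12\langle Cp,p\rangle+\frac1{2\mu}|B^Tp|^2$. Maximizing over $x$ gives (3), and the remaining claims follow from (3). □

**Lemma 3.1.** *If $H(w^\nu)\to0$, then $w^\nu\to w^*$.*

*Proof.* Fix $\varepsilon>0$, and let $\delta>0$ be the minimum of $h-h^*$ on the sphere $\|v-w^*\|=\varepsilon$. If $r=\|w-w^*\|\ge\varepsilon$, then convexity on the segment from $w^*$ to $w$ and (3) give

$$
\delta\le\frac\varepsilon r\bigl(h(w)-h^*\bigr)\le\frac\varepsilon r\langle H(w),w-w^*\rangle\le\varepsilon\|H(w)\|_* .
$$

Thus $\|H(w)\|_*<\delta/\varepsilon$ forces $\|w-w^*\|<\varepsilon$. □

## 4. Descent Methods for the Dual Problem

Fix $w^0\in\mathbb R^m$, $\alpha_{-1}\ge0$, $\sigma\in(0,1)$, and $c_S>0$. Given $w^\nu$ and a direction $p^\nu$, the step size $\rho_\nu$ is chosen in one of two ways.

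*Unit step.* If $\|p^\nu\|\le\sigma\alpha_{\nu-1}$, set $\rho_\nu=1$ and $\alpha_\nu=\|p^\nu\|$.

*Line search step.* Otherwise keep $\alpha_\nu=\alpha_{\nu-1}$ and take an efficient step size, that is, one with

$$
h(w^\nu+\rho_\nu p^\nu)\le h(w^\nu)-c_S\left(\frac{\langle H(w^\nu),p^\nu\rangle}{\|p^\nu\|}\right)^2. \tag{5}
$$

In both cases the next iterate may be any point satisfying

$$
h(w^{\nu+1})\le h(w^\nu+\rho_\nu p^\nu). \tag{6}
$$

Condition (6) accounts for the monotone corrections of [3]. Choosing $\alpha_{-1}=0$ gives the method with a line search for every nonzero direction. Efficient step sizes exist: by (3), $\rho_\nu=-\langle H(w^\nu),p^\nu\rangle/(L\|p^\nu\|^2)$ satisfies (5) with $c_S=1/(2L)$.

### 4.1. Convergence Analysis

**Theorem 4.1.** *Assume (A1)–(A4), and suppose that there are $a,b>0$ with*

$$
-\langle H(w^\nu),p^\nu\rangle\ge a\|p^\nu\|^2,\qquad\|H(w^\nu)\|_*\le b\|p^\nu\| \tag{7}
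$$

*for all $\nu$. Put $\kappa=c_Sa^2$, $K=(\kappa+L/2)\,\sigma^2/(1-\sigma^2)$, and*

$$
E_\nu=h(w^\nu)-h^*+K\alpha_{\nu-1}^2,\qquad s_\nu=\max\{\|p^\nu\|,\sigma\alpha_{\nu-1}\}.
$$

*Then*

$$
E_{\nu+1}\le E_\nu-\kappa s_\nu^2\qquad\forall\nu\ge0, \tag{8}
$$

*and $w^\nu\to w^*$.*

*Proof.* In a line search step, $s_\nu=\|p^\nu\|$ and $\alpha_\nu=\alpha_{\nu-1}$. By (5)–(7), $h$ drops by at least $\kappa s_\nu^2$.

In a unit step, $s_\nu=\sigma\alpha_{\nu-1}\ge\|p^\nu\|=\alpha_\nu$. Since $\langle H(w^\nu),p^\nu\rangle\le0$, (3) and (6) show that $h$ grows by at most $\frac L2s_\nu^2$. The other term of $E_\nu$ drops by

$$
K(\alpha_{\nu-1}^2-\alpha_\nu^2)\ge K(1-\sigma^2)\alpha_{\nu-1}^2=\bigl(\kappa+\tfrac L2\bigr)s_\nu^2 .
$$

This proves (8). As $E_\nu\ge0$, summation gives $\kappa\sum_\nu s_\nu^2\le E_0$. Hence $\|H(w^\nu)\|_*\le bs_\nu\to0$, and Lemma 3.1 applies. □

### 4.2. Inexact Directions

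The following estimate yields (7) for perturbed directions.

**Proposition 4.1.** *Let $\gamma,\Gamma>0$ and $c_D\in(0,1]$, and let $y,d\in\mathbb R^m$ satisfy*

$$
\gamma\|d\|\le\|y\|_*\le\Gamma\|d\|, \tag{9}
$$

$$
-\langle y,d\rangle\ge c_D\|y\|_*\|d\|. \tag{10}
$$

*If $\|p-d\|\le c\max\{\|p\|,\|d\|\}$ with $0\le c<c_D/2$, then*

$$
-\langle y,p\rangle\ge\tfrac\gamma2(c_D-2c)\|p\|^2,\qquad\|y\|_*\le2\Gamma\|p\| .
$$

*Proof.* Let $t=\max\{\|p\|,\|d\|\}$. Both $\|p\|$ and $\|d\|$ are at least $(1-c)t\ge t/2$. Therefore $\|y\|_*\le\Gamma t\le2\Gamma\|p\|$, and

$$
-\langle y,p\rangle\ge\|y\|_*\bigl(c_D\|d\|-ct\bigr)\ge\|y\|_*(c_D-2c)\,t\ge\tfrac\gamma2(c_D-2c)\,t^2. \qquad\square
$$

## 5. Linearizations of the Nonlinear Schur Complement

We recall the Newton matrices of [3], writing inverses of submatrices in place of pseudoinverses of matrices padded with zeros. Fix thresholds $\tau_1,\dots,\tau_n>0$ and an s.p.d. matrix $\tilde C\in\mathbb R^{m,m}$.

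Let $\mathcal I'(x)$ consist of those $i$ for which $\partial\varphi_i(x_i)$ is a singleton and both one-sided limits of $\varphi_i''$ at $x_i$ are finite. For such $i$, the larger limit is denoted by $\varphi_i''(x_i)$. Put

$$
\mathcal I''(x)=\{i\in\mathcal I'(x):\varphi_i''(x_i)<\tau_i\}.
$$

For $\mathcal I\subset\mathcal I'(x)$, let $B_{\mathcal I}$ consist of the columns of $B$ indexed by $\mathcal I$, and let

$$
A_{\mathcal I}(x)=\bigl(\partial^2J_0(x)_{ij}+\delta_{ij}\varphi_i''(x_i)\bigr)_{i,j\in\mathcal I}.
$$

With $u=u(w)$, the matrix

$$
B_{\mathcal I}A_{\mathcal I}(u)^{-1}B_{\mathcal I}^T+C
$$

is called $S(w)$ for $\mathcal I=\mathcal I'(u)$ and $S'(w)$ for $\mathcal I=\mathcal I''(u)$. Its first term is zero if $\mathcal I$ is empty. Finally, let $P$ be the Euclidean orthogonal projection onto $\ker S'(w)$, and define the Newton matrix and the Newton direction by

$$
S''(w)=S'(w)+P\tilde CP,\qquad d(w)=-S''(w)^{-1}H(w).
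$$

**Lemma 5.1.** *Assume (A1)–(A5). Then each $S''(w)$ is s.p.d. Moreover, $y=H(w)$ and $d=d(w)$ satisfy (9) and (10) with constants $0<\gamma\le\Gamma$ independent of $w$ and with $c_D=\gamma/\Gamma$.*

*Proof.* For any index set $\mathcal I$ and any s.p.d. matrix $A$ of matching size, the quadratic form of $B_{\mathcal I}A^{-1}B_{\mathcal I}^T+C$ is nonnegative and vanishes exactly on

$$
N_{\mathcal I}=\ker B_{\mathcal I}^T\cap\ker C .
$$

So $N_{\mathcal I}$ is the kernel of this matrix, whatever $A$ is. If $P_{\mathcal I}$ is the orthogonal projection onto $N_{\mathcal I}$, then

$$
T(\mathcal I,A)=B_{\mathcal I}A^{-1}B_{\mathcal I}^T+C+P_{\mathcal I}\tilde CP_{\mathcal I}
$$

is s.p.d. and depends continuously on $A$.

Each $S''(w)$ equals some $T(\mathcal I,A)$ where $A$ has its spectrum in $[\lambda,\Lambda+\max_i\tau_i]$. These $A$ form a compact set, and there are finitely many $\mathcal I$. Hence all $S''(w)$ lie in one compact set of s.p.d. matrices, so that

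$$
\langle S''(w)p,p\rangle\ge\gamma\|p\|^2,\qquad\|S''(w)p\|_*\le\Gamma\|p\|
$$

with uniform constants. Taking $p=d$ gives $\gamma\|d\|^2\le-\langle y,d\rangle\le\|y\|_*\|d\|$ and $\|y\|_*\le\Gamma\|d\|$. These imply (9) and (10). □

## 6. Schur Nonsmooth Newton Methods

### 6.1. Global Convergence

Let $c_D\in(0,1]$ be any constant for which (10) holds with $y=H(w)$ and $d=d(w)$ for all $w$. Lemma 5.1 provides one, but a larger one may be used.

**Theorem 6.1.** *Assume (A1)–(A5), and let $0\le c<c_D/2$. Consider the iteration of Section 4, with arbitrary $w^0\in\mathbb R^m$, $\alpha_{-1}\ge0$, and $\sigma\in(0,1)$, and with directions satisfying*

$$
\|p^\nu-d(w^\nu)\|\le c\max\{\|p^\nu\|,\|d(w^\nu)\|\}\qquad\forall\nu\ge0. \tag{11}
$$

*Then $w^\nu\to w^*$.*

*Proof.* Lemma 5.1 and Proposition 4.1 give (7) with $a=\frac\gamma2(c_D-2c)$ and $b=2\Gamma$. Apply Theorem 4.1. □

The case $c=0$, $\alpha_{-1}=0$ is the first assertion of [3, Corollary 6.1], and the general case contains the second. There the error is measured relative to $\|p^\nu\|$, whereas (11) also admits errors relative to $\|d(w^\nu)\|$. Since the initial data are arbitrary, it suffices that (11) holds from some index on. In particular, relative errors tending to zero are covered without knowledge of $c_D$.

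### 6.2. Linear Convergence

**Theorem 6.2.** *In the setting of Theorem 6.1, suppose that $S(w^*)$ is nonsingular. Then the iterates converge R-linearly: there are $R>0$ and $q\in(0,1)$, which may depend on the sequence, with $\|w^\nu-w^*\|\le Rq^\nu$ for all $\nu$.*

*Proof.* Write $e^\nu=w^\nu-w^*$, $u^\nu=u(w^\nu)$, and $\Delta_\nu=h(w^\nu)-h^*$. By (4), $\mathcal L(u^*,w^\nu)=-h^*-\frac12\langle Ce^\nu,e^\nu\rangle$. Thus (2) with $x=u^*$ gives

$$
\Delta_\nu\ge\tfrac\mu2|u^\nu-u^*|^2+\tfrac12\langle Ce^\nu,e^\nu\rangle. \tag{12}
$$

Since $\Delta_\nu\to0$ by Theorem 6.1, we have $u^\nu\to u^*$.

Let $i\in\mathcal I:=\mathcal I'(u^*)$. As $\partial\varphi_i(u_i^*)$ is a singleton, $u_i^*$ is interior to the domain of $\varphi_i$. By (A2) and the definition of $\mathcal I'$, the derivative $\varphi_i'$ is continuous near $u_i^*$, and $\varphi_i''$ is bounded on a punctured neighborhood. So $\varphi_i'$ is Lipschitz near $u_i^*$. For large $\nu$, the $i$-th row of $f-B^Tw^\nu\in F(u^\nu)$ reads

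$$
(B^Tw^\nu)_i=f_i-\partial_iJ_0(u^\nu)-\varphi_i'(u_i^\nu).
$$

Subtracting the same identity at the solution yields $|B_{\mathcal I}^Te^\nu|\le c_1|u^\nu-u^*|$ with a constant $c_1>0$.

Because $N_{\mathcal I}=\ker S(w^*)=\{0\}$, the form $|B_{\mathcal I}^Te|^2+\langle Ce,e\rangle$ is positive definite. Hence (12) gives $\eta>0$ and $\nu_0$ such that

$$
\eta\|e^\nu\|^2\le\Delta_\nu\le\|H(w^\nu)\|_*\|e^\nu\|\le bs_\nu\|e^\nu\|\qquad\forall\nu\ge\nu_0 .
$$

It follows that $\Delta_\nu\le b^2s_\nu^2/\eta$, and thus $E_\nu\le Ds_\nu^2$ with $D=b^2/\eta+K/\sigma^2>\kappa$. Now (8) implies $E_{\nu+1}\le(1-\kappa/D)E_\nu$ for $\nu\ge\nu_0$. Since $\eta\|e^\nu\|^2\le E_\nu$ for these $\nu$, the claim follows. □

This contains the convergence assertion of [3, Corollary 6.2], which requires $J_0\in C^2$, bounded $\varphi_i''$, and positive definiteness of $S(w)$ for every $w$.

### 6.3. The Role of the Hessian Bounds

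The following example satisfies all hypotheses listed in [3]. It shows that pointwise positive definiteness cannot replace (A5).

**Example 6.1.** Take $n=m=2$, $M=I$, $B=-I$, $C=0$, $f=g=0$, $\varphi=0$, and

$$
J_0(x)=\tfrac12|x|^2+\tfrac12\max\{x_2-1,0\}^2 .
$$

Then (A1)–(A4) hold and $w^*=0$. The Hessian exists precisely off the line $x_2=1$, and there we let $\partial^2J_0$ be the Hessian. On the line we choose the s.p.d. matrices

$$
\partial^2J_0(t,1)=\begin{pmatrix}1&-t/2\\-t/2&t^2/2\end{pmatrix}\quad(t>0),\qquad\partial^2J_0(t,1)=I\quad(t\le0).
$$

For $w=(t,1)$ with $t>0$ we find

$$
u(w)=H(w)=w,\qquad h(w)=\tfrac12(t^2+1),\qquad d(w)=-\partial^2J_0(w)\,w=(-t/2,0).
$$

Starting from $w^0=(1,1)$, exact directions and steps of size one produce $w^\nu=(2^{-\nu},1)$, which does not tend to $w^*$.

These steps are admissible in both variants of the method. Each lowers $h$ by $\frac38t^2$, so it satisfies (5) with $c_S=\frac38$. Each also passes the test for a unit step if $\sigma=\frac12$ and $\alpha_{-1}=1$.
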